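\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\x}{\bm{x}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\W}{\bm{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}

\title{\bf A cascade of thresholds for identifying the prior\\ in the spiked Wigner model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far above the detection threshold of the spiked Wigner model must one be to tell which i.i.d.\ prior the spike was drawn from? For priors with a nondegenerate continuous transition at $\lambda=1$, we show that the moments of the prior become visible one at a time. For every $k\ge4$, the $k$th moment appears at $\lambda-1\asymp N^{-1/k}$, far outside the critical window $N^{-1/3}$. At this scale the model converges to an explicit one-dimensional Gaussian or folded Gaussian experiment, which gives the error of the optimal test. The global sign of the spike has a threshold of its own, and we compute its profile. A Hermite statistic of the top eigenvector attains the limit experiment exactly when the prior has no skewness. The proofs combine a cavity expansion at several sites with the convergence of the overlap to its replica-symmetric value, which we establish as soon as $N(\lambda-1)^3\to\infty$.
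\end{abstract}

\section{Introduction}

A rank-one perturbation of a large random matrix separates from the spectrum once its strength crosses a threshold \citep{BBP,Peche}, and it does so within a window of width $N^{-1/3}$ \citep{BV,KY}. The statistical side of this transition is best understood in the spiked Wigner model
\begin{equation}\label{model}
\Y=\sqrt{\frac{\lambda}{N}}\,\x^*\x^{*\top}+\W .
\end{equation}
Here $\W$ is symmetric, with independent entries $W_{ij}\sim\normal(0,1)$ for $i<j$ and $W_{ii}\sim\normal(0,\sigma^2)$. The constant $\sigma\in(0,\infty]$ is fixed, and $\sigma=\infty$ means that the diagonal is not observed. The coordinates of $\x^*$ are i.i.d.\ from a prior $P$. All priors in this paper are centered, have unit variance and have bounded support. We write $\P_{\lambda,P}$ for the law of $\Y$.

The spike can be estimated above a reconstruction threshold $\lambda_c(P)\le1$ and not below it \citep{BDM,LM}. \citet{EKJ} proved that $\lambda_c$ is also the threshold for detection. Below it, their log-likelihood ratio has a Gaussian limit. With the diagonal discarded, this limit is the same for every prior, and it is now known that the optimal error is reached by tests that see only the spectrum \citep{BM,CL}. For fixed $\lambda>1$, on the other hand, the entries of the top eigenvector behave as noisy samples from $P$, and the prior can be learned from them. This is the basis of empirical Bayes PCA \citep{ZSF}.

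So the data pass from ignoring the prior to determining it, and we ask where this happens. Given two priors $P$ and $Q$ with $\lambda_c=1$, how large must $\lambda-1$ be for some test to distinguish $\P_{\lambda,P}$ from $\P_{\lambda,Q}$? Since detection and estimation both begin at $\lambda=1$, one might expect the answer to be the critical window.

We show that there is an infinite sequence of thresholds. If $P$ and $Q$ first differ in their $k$th moment, $k\ge 4$, the threshold is $\lambda-1\asymp N^{-1/k}$. For $N^{-1/3}\ll\lambda-1\ll N^{-1/k}$ the matrix has an outlier and the spike is detected with vanishing error, yet no test between $P$ and $Q$ beats a coin flip. We find the limit of the likelihood ratio (LR) at each threshold. We also find when the data reveal which of $\pm\x^*$ is the spike. The main technical step is that the replica-symmetric (RS) prediction for the overlap remains correct, in relative terms, all the way down to the critical window.

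Section~\ref{sec:regular} describes the priors we consider and Section~\ref{sec:results} states the results. Section~\ref{sec:replicas} collects the tools. Section~\ref{sec:main} derives the main theorems from two ingredients, which are proved in Sections~\ref{sec:cavity} and~\ref{sec:overlap}. Section~\ref{sec:pca} treats the top eigenvector.

\section{The RS potential and regular priors}\label{sec:regular}

For $X\sim P$ we write
\[
\mu_j(P)=\E X^j,\qquad \kappa=\mu_3(P)^2,\qquad \gamma=1-\kappa/2 ,
\]
and we let $\check P$ be the law of $-X$. Note that $\P_{\lambda,\check P}=\P_{\lambda,P}$. Throughout, $Z$ is a standard Gaussian variable and $\He_n$ is the $n$th Hermite polynomial, normalized by $\sum_n\theta^n\He_n(z)/n!=e^{\theta z-\theta^2/2}$.

Let $\psi_P(r)$ be the Kullback--Leibler divergence of $\sqrt rX+Z$ from $Z$. The RS potential is $F(\lambda,q)=\psi_P(\lambda q)-\lambda q^2/4$, and $\lambda_c$ is the largest $\lambda$ for which $\sup_{q\ge0}F(\lambda,q)=0$. Near the origin (see Appendix~\ref{app:regular}),
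\begin{equation}\label{psi}
2\psi_P'(r)=r-\gamma r^2+O(r^3).
\end{equation}
We call $P$ \emph{regular} if
\[
\psi_P(r)<r^2/4\ \text{ for all } r>0,\qquad\text{and}\qquad \kappa<2 .
\]
The first condition says that $0$ is the only maximizer of $F(1,\cdot)$. It implies $\lambda_c=1$. The second, familiar from \citet{LKZ}, makes the maximizer leave $0$ at a finite speed. Indeed, by~\eqref{psi} the maximizer at $\lambda=1+\eps$ is equivalent, as $\eps\downarrow0$, to
\begin{equation}\label{defq}
q:=\eps/\gamma .
\end{equation}
From now on $\eps=\lambda-1$ and $q$ denotes this number. Regular priors are the generic ones among those with $\lambda_c=1$, in the following sense.

\begin{lemma}\label{lem:regular}
The regular priors form a convex set, closed under reflection, which contains the Rademacher prior. If $P$ is regular and $Q$ is any prior, then $(1-\delta)P+\delta Q$ is regular for all small $\delta>0$. If $\lambda_c(Q)=1$, it is regular for all $\delta\in[0,1)$.
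\end{lemma}

The proof is in Appendix~\ref{app:regular}. By mixing with the Rademacher prior one obtains, for every $k\ge 3$, pairs of regular priors whose moments first differ at order $k$.

\section{Limit experiments above the threshold}\label{sec:results}

Fix $k\ge4$, and let $\mathcal C$ be the set of regular priors with given values of $\mu_1,\dots,\mu_{k-1}$. All its members have the same $\gamma$. We say that $\mathcal C$ is \emph{folded} if $k$ is odd and the odd moments of order less than $k$ all vanish. Recall that a sequence of experiments converges if, under each value of the parameter, every finite vector of likelihood ratios converges in law \citep[Chapter~9]{vdV}.

\begin{theorem}\label{thm:main}
Let $\lambda=1+wN^{-1/k}$ with $w>0$ fixed, and put
\[
\theta_P=\mu_k(P)\sqrt{\frac{(w/\gamma)^k}{k!}} .
\]
If $\mathcal C$ is not folded, the experiments $(\P_{\lambda,P})_{P\in\mathcal C}$ converge to the experiment of observing $\theta_P+Z$. In particular, for $P,Q\in\mathcal C$ and $\theta=\theta_Q-\theta_P$,
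\[
\log\frac{\rmd\P_{\lambda,Q}}{\rmd\P_{\lambda,P}}(\Y)\rightsquigarrow\normal\Big(\pm\frac{\theta^2}{2},\,\theta^2\Big),
\]
with the plus sign under $\P_{\lambda,Q}$ and the minus sign under $\P_{\lambda,P}$. If $\mathcal C$ is folded, the experiments converge to that of observing $|\theta_P+Z|$.
\end{theorem}

\begin{remark}
Here is a heuristic for the formula. Each row of $\Y$ should act as an observation of $\sqrt q\,x_i^*+Z$. For two priors in $\mathcal C$, the laws of this observation are at $\chi^2$-distance about $q^k(\mu_k(P)-\mu_k(Q))^2/k!$, and there are $N$ rows. This role of the first unmatched moment is well known for Gaussian mixtures at low signal-to-noise ratio \citep{BNR}. The difficulty is that the rows are dependent, and that near the threshold their correlations are amplified by powers of $1/\eps$.
\end{remark}

The closest earlier work concerns the Sherrington--Kirkpatrick model. \citet{DHa,DHb} proved that at the critical temperature the ratio of the Ising and spherical partition functions tends to one, and that the two models have the same limiting overlap law. \citet{CLSX} extended the first statement to distance $N^{-1/3}\sqrt{\log N}$ from criticality. Du and Huang also point out that their comparison needs overlaps much smaller than $N^{-1/4}$, which is our scale for $k=4$. These results hold under the null law and rely on the rotational invariance of the spherical model, so they neither contain nor follow from ours. Theorem~\ref{thm:main} compares two arbitrary regular product priors under the planted law. It reaches distances polynomially larger than the critical window, where the ratio of partition functions has a nontrivial limit. The fluctuation results for general priors in \citet{EKJ17,EKJ}, \citet{BM} and \citet{CHL} are for fixed $\lambda$ and compare the spiked model with pure noise.

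\subsection{Strong and weak identification}

Let $P$ and $Q$ be regular, with $Q\notin\{P,\check P\}$. Let $k$ be the order of the first moment at which they differ, after replacing $Q$ by $\check Q$ if this makes $k$ larger.

\begin{corollary}\label{cor:tv}
Suppose that $k\ge4$. Let $\lambda=\lambda_N\ge0$ be any sequence, and put $w_N=N^{1/k}(\lambda_N-1)$. The total variation distance between $\P_{\lambda,P}$ and $\P_{\lambda,Q}$ tends to $0$ if and only if $\limsup w_N\le0$, and to $1$ if and only if $w_N\to\infty$. The two laws are mutually contiguous if and only if $\limsup w_N<\infty$. If $w_N=w>0$ and the class is not folded, the smallest sum of Type-I and Type-II errors tends to
\[
\mathsf{erfc}\bigg(|\mu_k(P)-\mu_k(Q)|\sqrt{\frac{(w/\gamma)^k}{8\,k!}}\bigg).
\]
\end{corollary}

\begin{proof}
For fixed $w>0$, Theorem~\ref{thm:main} gives mutual contiguity and the limit of the total variation distance, hence the formula. In the folded case the choice of $k$ ensures that $|\mu_k(P)|\ne|\mu_k(Q)|$. So in both cases the limiting distance lies in $(0,1)$, tends to $0$ as $w\to0$, and tends to $1$ as $w\to\infty$. Let $\W'$ be an independent copy of $\W$ and $c\in[0,1]$. The Markov kernel $\Y\mapsto\sqrt c\,\Y+\sqrt{1-c}\,\W'$ sends $\P_{\lambda,P}$ to $\P_{c\lambda,P}$ for every $P$. Markov kernels decrease total variation and preserve contiguity, and the remaining claims follow.
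\end{proof}

\subsection{The sign of the spike}

The matrix $\Y$ depends on $\x^*$ only through $\x^*\x^{*\top}$. The sign of $\x^*$ can therefore be inferred only from an asymmetry of the prior. We measure this by
\[
B_N=\frac{\|\E[\x^*\mid\Y]\|^2}{Nq} .
\]
The minimal mean squared error per coordinate for estimating $\x^*$ is $1-q\,\E B_N$.

\begin{theorem}\label{thm:sign}
Let $P$ be regular and not symmetric, and let $j$ be the order of its first nonzero odd moment. Suppose that $\eps\to0$, $N\eps^3\to\infty$ and $Nq^j\mu_j(P)^2/j!\to\theta^2\in[0,\infty]$. Then
\[
B_N\rightsquigarrow\tanh^2(\theta^2+\theta Z),
\]
with convergence of all moments. The limit is read as $1$ when $\theta=\infty$.
\end{theorem}

Thus for $j\ge5$ the sign is recovered at $\eps\asymp N^{-1/j}$. By contrast, the matrix $\x^*\x^{*\top}$ is estimated with RS accuracy as soon as $\eps\gg N^{-1/3}$ (Theorem~\ref{thm:overlap}).

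\subsection{What the top eigenvector achieves}

\begin{proposition}\label{prop:pca}
Let $\sigma^2=2$ and $\eps=wN^{-\alpha}$, with $w>0$ and $0<\alpha<1/3$. Let $\bm v$ be the top eigenvector of $\Y$, with $\|\bm v\|^2=N$ and $\bm v^\top\x^*\ge0$. For any prior and any $j\ge3$,
\[
V_j:=\frac1{\sqrt{N\,j!}}\sum_{i=1}^N\He_j(v_i)=\sqrt{\frac{N\eps^j}{j!}}\,\big(\E\He_j(X)+o_{\P}(1)\big)+Z_{N,j},
\qquad Z_{N,j}\rightsquigarrow\normal(0,1).
\]
\end{proposition}

So at $\lambda=1+N^{-\alpha}$ the moments of order less than $1/\alpha$ can be estimated consistently, up to reflection. By Corollary~\ref{cor:tv}, two regular priors that share these moments give contiguous laws.

Now take $\alpha=1/k$. On $\mathcal C$ the difference $\E\He_k(X)-\mu_k(P)$ is a known constant, equal to zero in the folded case. After recentering, $V_k$ therefore converges to $\gamma^{k/2}\theta_P+Z$. The orientation of $\bm v$ is not observed, but this is harmless. It is irrelevant for even $k$, and in the folded case one uses $|V_k|$. In the remaining case it is read from the sign of $V_j$, where $j<k$ is the order of the first nonzero odd moment. Hence this statistic attains the limit experiment when $\mu_3=0$. For skewed priors its signal falls short by the factor $(1-\kappa/2)^{k/2}$.

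\section{Replicas, side information and derivatives}\label{sec:replicas}

\subsection{Notation and standing assumptions}

In Sections~\ref{sec:replicas}--\ref{sec:overlap} we assume that
\[
\eps\to0,\qquad N\eps^3\to\infty,\qquad P\in\mathcal F,
\]
where $\mathcal F$ is the convex hull of finitely many regular priors. The prior may depend on $N$, so all estimates are uniform on $\mathcal F$. Since $\gamma$ is bounded below on $\mathcal F$, we have $q\asymp\eps$. The constants $c,C>0$ do not depend on $N$.

We sometimes reveal side information $\bm y=\sqrt s\,\x^*+\bm z$, where $\bm z$ is an independent standard Gaussian vector. The original model is $s=0$. The bracket $\langle\cdot\rangle$ averages over independent samples $\x^{1},\x^{2},\dots$ from the posterior given $(\Y,\bm y)$, called replicas. We set $\nu=\E\langle\cdot\rangle$ and write $\|\cdot\|_p$ for the norm of $L^p(\nu)$. By Bayes' rule, $\x^*$ behaves under $\nu$ as one more replica. This is the Nishimori property. Let
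\[
R_{ab}=\frac1N\sum_{i=1}^N x_i^ax_i^b,\qquad \Rh_{ab}=\frac{R_{ab}}q,\qquad \tau_a=\Rh_{a*},\qquad M_l=\nu(R_{12}^l).
\]
We write $A\simeq A'$ if $\|A-A'\|_p\to0$ for every $p<\infty$.

\subsection{Continuation in the number of replicas}

Let $f$ be a function of replicas $1,\dots,n$. Let $\Sigma_m$ be a sum of terms indexed by $d$ replica labels that run through $\{1,\dots,m\}$, where $m\ge n$. Group the terms by their pattern, which records which labels coincide and which are equal to each of $1,\dots,n$. By exchangeability, terms with the same pattern contribute equally to $\nu(f\Sigma_m)$. A pattern with $r$ new labels occurs $(m-n)\cdots(m-n-r+1)$ times. So $\nu(f\Sigma_m)$ is a polynomial in $m$ of degree at most $d$. We denote its value at $m=1$ by $[\nu(f\Sigma_m)]_{m=1}$.

By Lagrange interpolation, this value is a fixed linear combination of the values at $m=n,\dots,n+d$. \emph{An estimate that holds for each fixed $m\ge n$ therefore holds at $m=1$.} This elementary form of the replica method gives a compact way to iterate the derivative formula of \citet[Chapter~1]{Tal}.

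\begin{lemma}\label{lem:der}
Suppose that part of the data has the form $\sqrt t\,\Phi(\x^*)+\bm g$, where $\Phi$ is bounded and $\bm g$ is a standard Gaussian vector independent of $\x^*$ and of the other data. Write $\nu_t$ for the corresponding average, and put $K_{ab}=\Phi(\x^a)^\top\Phi(\x^b)$ and $\K_m=\sum_{a<b\le m}K_{ab}$. For every bounded function $f$ of $n$ replicas,
\begin{equation}\label{der}
\partial_t^j\,\nu_t(f)=\big[\nu_t(f\K_m^j)\big]_{m=1}.
\end{equation}
In particular,
\begin{equation}\label{der1}
\partial_t\,\nu_t(f)=\sum_{a<b\le n}\nu_t\Big(f\,\big(\Phi(\x^a)-\langle\Phi\rangle_t\big)^\top\big(\Phi(\x^b)-\langle\Phi\rangle_t\big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $e_a=\exp(\sqrt t\,\bm g^\top\Phi(\x^a)-t\|\Phi(\x^a)\|^2/2)$. Given the other data, the observation has density $\langle e_1\rangle_0$ with respect to the law of $\bm g$. Hence $\nu_t(f)=\E[\langle fe_1\cdots e_n\rangle_0\langle e_1\rangle_0^{1-n}]$. Differentiation and Gaussian integration by parts give
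\[
\partial_t\nu_t(f)=\nu_t\Big(f\Big\{\sum_{a<b\le n}K_{ab}+(1-n)\sum_{a\le n}K_{a,n+1}+\tfrac{n(n-1)}2K_{n+1,n+2}\Big\}\Big).
\]
This is both~\eqref{der1} and the case $j=1$ of~\eqref{der}. Next write $\nu_t(f\K_m^j)=\sum_{\mathfrak p}c_{\mathfrak p}(m)\nu_t(f_{\mathfrak p})$, where $\mathfrak p$ runs over patterns, $c_{\mathfrak p}$ is a polynomial and $f_{\mathfrak p}$ is a representative term. As $\K_m$ is symmetric in the $m$ replicas, we also have $\nu_t(f\K_m^{j+1})=\sum_{\mathfrak p}c_{\mathfrak p}(m)\nu_t(f_{\mathfrak p}\K_m)$ for all large $m$. Evaluating both polynomial identities at $m=1$ gives the induction step.
\end{proof}

The Gibbs average of a positive semidefinite kernel in $(\x^1,\x^2)$ is nonnegative, and products of such kernels are positive semidefinite. So $M_l\ge0$, and by~\eqref{der1}, $M_l$ is nondecreasing in $\lambda$ and in $s$.

\subsection{The cavity interpolation}

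Fix $d\ge1$. We apply Lemma~\ref{lem:der} to all entries of $\Y$ and $\bm y$ that involve one of the sites $1,\dots,d$, multiplying their signal parts by $\sqrt t$. With $\eta_i^{ab}=x_i^ax_i^b$ and $R^-_{ab}=\frac1N\sum_{i>d}\eta_i^{ab}$, we get
\begin{equation}\label{K}
K_{ab}=(\lambda R_{ab}^-+s)\sum_{i\le d}\eta_i^{ab}+\frac\lambda N\Big(\sum_{i<i'\le d}\eta_i^{ab}\eta_{i'}^{ab}+\frac1{\sigma^2}\sum_{i\le d}(\eta_i^{ab})^2\Big).
\end{equation}
We have $\nu_1=\nu$. Under $\nu_0$ the variables $x_i^a$ with $i\le d$ are i.i.d.\ with law $P$ and independent of the other coordinates. Since $K_{ab}$ is bounded, Gr\"onwall's lemma gives
\begin{equation}\label{gronwall}
\nu_t(f)\le C\nu_{t'}(f)\qquad\text{for } f\ge0 \text{ and } t,t'\in[0,1],
\end{equation}
where $C$ depends on $f$ only through the number of replicas.

\section{Proofs of the main theorems}\label{sec:main}

\subsection{Two ingredients}

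The first ingredient says that the posterior consists of at most two opposite states, each with overlap $q$.

\begin{theorem}\label{thm:overlap}
Under the standing assumptions, the following hold.
\begin{enumerate}
\item[(i)] For every $p<\infty$, $\|\Rh_{12}\|_p=O(1)$ uniformly in $s\in[0,\eps^2]$.
\item[(ii)] There is a sequence $s_N=o(\eps^2)$ such that $\Rh_{12}\simeq1$ when $s=s_N$.
\item[(iii)] When $s=0$, we have $\Rh_{12}^2\simeq1$ and $\Rh_{12}\Rh_{13}\Rh_{23}\simeq1$. Equivalently, $\tau_1^2\simeq1$ and $\Rh_{12}\simeq\tau_1\tau_2$.
\item[(iv)] When $s=0$ and $\liminf\kappa>0$, we have $\Rh_{12}\simeq1$.
\end{enumerate}
\end{theorem}

The second ingredient describes how the posterior responds to a change of prior. We say that a bounded function $h$ has \emph{order $k$} if $\E_P|h(X)|\le2$ and $\E_P[h(X)X^j]=0$ for $0\le j<k$. We then put $\Delta(h)=\E_P[h(X)X^k]$. The function $h$ may depend on $N$, and no estimate will involve its supremum.

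\begin{proposition}\label{prop:exp}
Let $s\le\eps^2$. Let $h_1,\dots,h_n$ have order $k$, let $A_1,\dots,A_d$ be nonempty subsets of $\{1,\dots,n\}$, and let $G$ be a fixed polynomial in $(\Rh_{ab})_{a<b\le n}$. Then
\[
q^{-kd}\,\nu\Big(G\prod_{i\le d}\prod_{a\in A_i}h_a(x_i^a)\Big)=\Big[\nu\Big(G\prod_{i\le d}T_m(A_i)\Big)\Big]_{m=1}+o(1).
\]
Here $T_m(A)=0$ if $|A|\ge3$ and, with $\xi_1,\xi_2,\dots$ i.i.d.\ from $P$,
\[
T_m(\{a,b\})=\frac{\Delta(h_a)\Delta(h_b)}{k!}\,\Rh_{ab}^k,\qquad
T_m(\{a\})=\frac{\Delta(h_a)}{k!}\,\E_\xi\Big(\sum_{b\le m,\,b\ne a}\Rh_{ab}\,\xi_b\Big)^k .
\]
\end{proposition}

We apply this to the symmetric statistics
\[
S_n^h(\x)=\sum_{i_1,\dots,i_n\text{ distinct}}h(x_{i_1})\cdots h(x_{i_n}),\qquad S_0^h=1 .
\]
We treat the sign first, because the proof of Theorem~\ref{thm:main} uses it.

\subsection{Proof of Theorem~\ref{thm:sign}}\label{sec:sign}

Here $s=0$ and $B_N=\langle\Rh_{12}\rangle$. The moments of $B_N$ are bounded by Theorem~\ref{thm:overlap}(i), so convergence in law suffices. If $j=3$, then $\theta=\infty$ and the claim is Theorem~\ref{thm:overlap}(iv).

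Let $j\ge5$. We move from the symmetrized prior $\bar P=(P+\check P)/2$ to $P$, as \citet[Appendix~C]{EKJ} do for the scalar channel. Let $P_u=\bar P+u(P-\bar P)$, and let $\nu^u$ be the average in the model with prior $P_u$. All the $P_u$ are regular and have $q=\eps$. For $u<1$ the function $h_u=\rmd(P-\bar P)/\rmd P_u$ has order $j$, and $\Delta(h_u)=\mu_j(P)$.

Let $n=2r$ and $G=\Rh_{12}\Rh_{34}\cdots\Rh_{n-1,n}$, and put $\beta_r(u)=\nu^u(G)=\nu^u(B_N^r)$, with $\beta_0=1$. Let $L_{\x}$ be the density of $\Y$ given $\x^*=\x$ with respect to pure noise. Then
\[
\nu^u(G)=\E_{\lambda=0}\Big[\Big(\int L_{\x}\,\rmd P_u^{\otimes N}(\x)\Big)^{1-n}\int G\prod_{a\le n}L_{\x^a}\,\rmd P_u^{\otimes N}(\x^a)\Big].
\]
This is continuous on $[0,1]$, and for $u<1$ its derivative is
\begin{equation}\label{du}
\beta_r'(u)=\sum_{a\le n}\nu^u\big(G\,S_1^{h_u}(\x^a)\big)-(n-1)\,\nu^u\big(G\,S_1^{h_u}(\x^{n+1})\big).
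\end{equation}
The odd moments of $P_u$ of order less than $j$ vanish, so $\E_\xi(\sum_b\Rh_{ab}\xi_b)^j=u\mu_j(P)\sum_b\Rh_{ab}^j$. Put $\theta_N^2=Nq^j\mu_j(P)^2/j!$. Proposition~\ref{prop:exp} with $d=1$ gives
\[
\nu^u\big(G\,S_1^{h_u}(\x^a)\big)=\theta_N^2\bigg(u\Big[\sum_{b\le m,\,b\ne a}\nu^u(G\Rh_{ab}^j)\Big]_{m=1}+o(1)\bigg).
\]
By Theorem~\ref{thm:overlap}(iii), $G\Rh_{ab}^j\simeq\tau_1\cdots\tau_n\tau_a\tau_b$. Up to $o(1)$, its mean is $\beta_{r-1}$, $\beta_r$ or $\beta_{r+1}$ according as two, one or none of $a,b$ are at most $n$. So the bracket is $(n-1)(\beta_{r-1}-\beta_r)+o(1)$ for $a\le n$, and $n(\beta_r-\beta_{r+1})+o(1)$ for $a=n+1$. Substituting in~\eqref{du}, we obtain, uniformly in $u<1$,
\begin{equation}\label{hierarchy}
\beta_r'(u)=\theta_N^2\Big(2r(2r-1)\,u\,(\beta_{r-1}-2\beta_r+\beta_{r+1})+o(1)\Big).
\end{equation}
Also $\beta_r(0)=0$ for $r\ge1$, because the posterior mean vanishes for a symmetric prior.

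Suppose that $\theta=\infty$, and fix $\delta>0$. Since $\beta_2\ge\beta_1^2$, equation~\eqref{hierarchy} shows that, for large $N$, we have $\beta_1'\ge\theta_N^2\delta^2/2$ at every $u\in[1/2,1)$ where $\beta_1\le1-\delta$. If $\beta_1(1)<1-\delta$, it follows that $\beta_1<1-\delta$ on all of $[1/2,1]$, and then $\beta_1(1)\ge\theta_N^2\delta^2/4$. This is impossible for large $N$. Hence $\liminf\nu(\Rh_{12})\ge1$ under the prior $P$. As $\Rh_{12}^2\simeq1$, we conclude that
\begin{equation}\label{oriented}
\Rh_{12}\simeq1\qquad\text{when }\theta=\infty,
\end{equation}
and so $B_N\to1$.

Suppose that $\theta<\infty$. For each $r$, the functions $\beta_r$ are Lipschitz uniformly in $N$, so along a subsequence they all converge uniformly. Since $B_N\ge0$ and $\limsup\beta_r\le1$, the limits are the even moments of a symmetric random variable $b_u\in[-1,1]$. By~\eqref{hierarchy}, for every polynomial $f$, and hence for every $f\in C^2[-1,1]$,
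\[
\E f(b_u)=f(0)+\theta^2\int_0^u u'\,\E\big[(1-b_{u'}^2)^2f''(b_{u'})\big]\,\rmd u' .
\]
In the time variable $t=\theta^2u^2$, this is the forward equation of the diffusion $\rmd b=(1-b^2)\,\rmd\mathsf B$ started at $0$, where $\mathsf B$ is a Brownian motion. The coefficient is smooth and vanishes at $\pm1$, so the backward equation has smooth solutions on $[-1,1]$. Testing against them shows that the forward equation has only one solution. By It\^o's formula, this diffusion is the posterior mean $\tanh(\varsigma t+\mathsf B'_t)$ of a uniform sign $\varsigma$ observed in Brownian noise $\mathsf B'$. At $u=1$ we find that $b_1^2$ has the law of $\tanh^2(\theta^2+\theta Z)$, whatever the subsequence. \qed

\subsection{A Wick formula}

For independent variables, the statistics $S_n^h$ behave like Hermite polynomials of $S_1^h$ at scale $N^{n/2}$ \citep{DM}. We need a similar statement for their posterior means, which are of order one.

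\begin{lemma}\label{lem:wick}
Let $Nq^k/k!\to\omega^2\in(0,\infty)$ and $s\le\eps^2$. Assume that
\begin{equation}\label{S}
\Rh_{12}\simeq1,\qquad\text{or}\qquad s=0\text{ and }P\text{ is symmetric}.
\end{equation}
Let $h_1,\dots,h_n$ have order $k$, let $l_1,\dots,l_n\ge0$ be fixed, and let $G$ be a fixed polynomial in $\tau_1,\dots,\tau_n$. Then
\[
\nu\Big(G\prod_{a}S_{l_a}^{h_a}(\x^a)\Big)=\prod_a\big(\omega\Delta(h_a)\big)^{l_a}\cdot\E\Big[\prod_a\He_{l_a}(Z)\Big]\cdot\nu\Big(G\prod_a\tau_a^{kl_a}\Big)+o(1).
\]
\end{lemma}

\begin{proof}
Count $\x^*$ as a replica, so that Proposition~\ref{prop:exp} applies to $G$. Expand the product, and partition the $\sum_al_a$ site indices into blocks of equal value. A block contains at most one index from each replica. A partition with $d$ blocks accounts for $N(N-1)\cdots(N-d+1)\sim(k!\,\omega^2)^dq^{-kd}$ terms, all with the same mean. By Proposition~\ref{prop:exp}, its contribution is
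\[
(k!\,\omega^2)^d\Big[\nu\Big(G\prod_{i\le d}T_m(A_i)\Big)\Big]_{m=1}+o(1).
\]
This is $o(1)$ if some block has three or more elements.

Consider blocks with one element. Let $\pi(m)=\E(\xi_1+\dots+\xi_{m-1})^k$. This is a polynomial in $m$ with $\pi(1)=0$. For fixed $m$ we have $\E_\xi(\sum_{b\ne a}\Rh_{ab}\xi_b)^k\simeq\pi(m)$. This is clear in the first case of~\eqref{S}. In the second case the left side is a polynomial in the squares $\Rh_{ab}^2\simeq1$. So if there are $r\ge1$ such blocks, then $\nu(G\prod_iT_m(A_i))=c_N\pi(m)^r+o(1)$ for each fixed $m$, with $c_N$ independent of $m$. The value at $m=1$ is $o(1)$.

There remain the pairings in which no pair lies within one replica. Their number is $\E\prod_a\He_{l_a}(Z)$, by the diagram formula. Each pair $\{a,b\}$ contributes the factor $\omega^2\Delta(h_a)\Delta(h_b)\Rh_{ab}^k$, and $\Rh_{ab}\simeq\tau_a\tau_b$ in both cases of~\eqref{S}.
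\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Here $N\eps^3\to\infty$ because $k\ge4$. Also $\theta_P=\omega\mu_k(P)$, with $\omega^2=Nq^k/k!$. Fix finitely many priors in $\mathcal C$.

\paragraph{A dominating prior.} Suppose first that some odd moment of order less than $k$ is nonzero on $\mathcal C$, and let $j$ be the smallest such order. Let $P$ be the average of the given priors. Since $Nq^j\to\infty$, Theorem~\ref{thm:overlap}(iv) or~\eqref{oriented} gives $\Rh_{12}\simeq1$ at $s=0$. If there is no such moment, let $P$ be the average of the given priors and their reflections, which is symmetric. In both cases $P\in\mathcal C$ and~\eqref{S} holds with $s=0$. We work under this prior.

Define $\chi_n=0$ if $\mathcal C$ is folded and $n$ is odd, and $\chi_n=1$ otherwise. Then
\begin{equation}\label{chi}
\langle\tau_1^{kn}\rangle\simeq\chi_n .
\end{equation}
Indeed, in the first case $\tau_1\simeq1$. In the second, $\tau_1^2\simeq1$, and odd powers of $\tau_1$ have zero Gibbs average by symmetry.

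Let $Q$ be one of the given priors. The function $h=\rmd Q/\rmd P-1$ has order $k$, and $\theta:=\omega\Delta(h)=\theta_Q-\theta_P$. For $P_u=(1+uh)P$ with $u\in[0,1]$, Bayes' rule gives
\[
\ell(u):=\frac{\rmd\P_{\lambda,P_u}}{\rmd\P_{\lambda,P}}(\Y)=\Big\langle\prod_{i=1}^N\big(1+uh(x_i)\big)\Big\rangle=\sum_{n\ge0}\frac{u^n}{n!}\langle S_n^h\rangle .
\]

\paragraph{The coefficients.} Among the finitely many functions $h$, choose $h_\circ$ with $\Delta(h_\circ)\ne0$, and set
\[
Z_N=\frac{\big\langle\tau_1^k\,S_1^{h_\circ}(\x^1)\big\rangle}{\omega\Delta(h_\circ)} .
\]
This is a function of $(\Y,\x^*)$. If there is no such $h_\circ$, every $\theta$ is zero and we let $Z_N$ be an independent standard Gaussian variable. Write products of Gibbs averages with distinct replicas. Then Lemma~\ref{lem:wick} and~\eqref{chi} give, for all $n$ and $r$,
\[
\E Z_N^r\to\E Z^r,\qquad
\E\big[\langle S_n^h\rangle Z_N^r\big]\to\chi_n\theta^n\,\E[\He_n(Z)Z^r],\qquad
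\E\big[\langle S_n^h\rangle^2\big]\to\chi_n\theta^{2n}n! .
\]
Hence $Z_N\rightsquigarrow Z$, and by expanding the square,
\begin{equation}\label{coef}
\E\Big[\big(\langle S_n^h\rangle-\chi_n\theta^n\He_n(Z_N)\big)^2\Big]\to0 .
\end{equation}

\paragraph{The remainder.} For $u<1$ let $h_u=h/(1+uh)$. It has order $k$ with respect to $P_u\in\mathcal C$, with the same value of $\Delta$. Differentiating the product gives
\[
\ell^{(n)}(u)=\ell(u)\,\E_{P_u}\big[S_n^{h_u}(\x^*)\mid\Y\big].
\]
The prior $P_u$ need not satisfy~\eqref{S} at $s=0$. However, side information can only increase the norm of a conditional expectation, so
\[
\E|\ell^{(n)}(u)|\le\Big(\E_{P_u}\Big[\E_{P_u}\big[S_n^{h_u}(\x^*)\mid\Y,\bm y\big]^2\Big]\Big)^{1/2}.
\]
For any sequence $u=u_N$, take $s=s_N$ from Theorem~\ref{thm:overlap}(ii) for the priors $P_{u_N}$. By Lemma~\ref{lem:wick}, the right side tends to $|\theta|^n\sqrt{n!}$. The bound is therefore uniform in $u<1$, and Taylor's formula yields
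\begin{equation}\label{rem}
\limsup_{N\to\infty}\,\E\Big|\ell(1)-\sum_{r<n}\frac{\langle S_r^h\rangle}{r!}\Big|\le\frac{|\theta|^n}{\sqrt{n!}} .
\end{equation}

\paragraph{Conclusion.} The series $\sum_n\chi_n\theta^n\He_n(z)/n!$ converges locally uniformly in $z$, and $Z_N$ is tight. So~\eqref{coef} and~\eqref{rem} imply that, under $\P_{\lambda,P}$,
\[
\frac{\rmd\P_{\lambda,Q}}{\rmd\P_{\lambda,P}}=o_{\P}(1)+
\begin{cases}
e^{\theta Z_N-\theta^2/2}&\text{if $\mathcal C$ is not folded},\\
e^{-\theta^2/2}\cosh(\theta Z_N)&\text{if $\mathcal C$ is folded},
\end{cases}
\]
with the same $Z_N$ for all the given priors. These are the likelihood ratios of the stated limit experiments, since $\theta_P=0$ in the folded case. The limits are positive and have mean one. Le Cam's first and third lemmas \citep[Chapter~6]{vdV} now give mutual contiguity, and convergence under each of the given priors. \qed

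\section{Proof of the cavity expansion}\label{sec:cavity}

We prove Proposition~\ref{prop:exp}, using only part~(i) of Theorem~\ref{thm:overlap}. Put $J=\prod_{i\le d}\prod_{a\in A_i}h_a(x_i^a)$, and consider the interpolation~\eqref{K} at the sites $1,\dots,d$. Let $\Rh^-_{ab}=R^-_{ab}/q$ and $\zeta_i^{ab}=q\,\eta_i^{ab}$. In these variables,
\begin{equation}\label{scaled}
\begin{aligned}
\Rh_{ab}&=\Rh_{ab}^-+\frac1{Nq^2}\sum_{i\le d}\zeta_i^{ab},\\
K_{ab}&=\Big((1+\eps)\Rh^-_{ab}+\frac sq\Big)\sum_{i\le d}\zeta_i^{ab}+\frac{1+\eps}{Nq^2}\Big(\sum_{i<i'\le d}\zeta_i^{ab}\zeta_{i'}^{ab}+\frac1{\sigma^2}\sum_{i\le d}(\zeta_i^{ab})^2\Big).
\end{aligned}
\end{equation}
The three parameters $\eps$, $s/q$ and $1/(Nq^2)$ tend to zero. By Theorem~\ref{thm:overlap}(i) and~\eqref{gronwall}, every moment of $\Rh^-_{ab}$ under $\nu_t$ is bounded. We expand $t\mapsto\nu_t(GJ)$ at $t=0$ to order $kd$, using~\eqref{der}. It is enough to estimate each term for fixed $m$.

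\paragraph{The remainder.} By~\eqref{scaled}, $|G\K_m^{kd+1}|\le q^{kd+1}\Pi$, where $\Pi$ is a fixed polynomial in the $|\Rh_{ab}^-|$. By~\eqref{gronwall} and independence under $\nu_0$,
\[
\nu_t\big(|GJ\K_m^{kd+1}|\big)\le Cq^{kd+1}\,\nu_0(|J|)\,\nu_0(\Pi)=O(q^{kd+1}).
\]
Here $\nu_0(|J|)$ is a product of factors $\E_P|h_a|\le2$.

\paragraph{The Taylor coefficients.} Let $j\le kd$. By~\eqref{scaled}, $G\K_m^j$ is a polynomial in the variables $\zeta_i^{ab}$. Its coefficients are polynomials in the $\Rh_{ab}^-$ and the three small parameters. Multiply a monomial by $J$ and integrate the coordinates $i\le d$ under $\nu_0$.

Suppose the monomial has degree less than $k$ in the variables of some site $i$, and take $a\in A_i$. Then it has degree less than $k$ in $x_i^a$, and the integral vanishes because $h_a$ has order $k$. Monomials of total degree greater than $kd$ contribute $O(q^{kd+1})$. The remaining monomials have degree exactly $k$ at each site. In their coefficients we may set the small parameters to zero, at a cost $o(q^{kd})$.

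After this, $G$ becomes $G(\Rh^-)$ and $\K_m$ becomes $\sum_{i\le d}\sum_{b<c\le m}\Rh^-_{bc}\zeta_i^{bc}$, which is linear in $\zeta$. So only $j=kd$ contributes. By the multinomial theorem and the independence of the sites,
\[
\frac{\nu_0(GJ\K_m^{kd})}{(kd)!\;q^{kd}}=\nu_0\bigg(G(\Rh^-)\prod_{i\le d}\frac1{k!}\,\E_\xi\Big[\prod_{a\in A_i}h_a(\xi_a)\Big(\sum_{b<c\le m}\Rh^-_{bc}\,\xi_b\xi_c\Big)^k\Big]\bigg)+o(1).
\]
In the $i$th factor, a product of $k$ pairs $\{b,c\}$ survives only if every pair contains every element of $A_i$. This is impossible if $|A_i|\ge3$. If $|A_i|=2$, all the pairs equal $A_i$. If $A_i=\{a\}$, all the pairs contain $a$. So the $i$th factor is $T_m(A_i)$ evaluated at $\Rh^-$.

Finally, replacing $\nu_0$ by $\nu_1$ costs $O(q)$, by~\eqref{der} with $j=1$. Replacing $\Rh^-$ by $\Rh$ costs $O(1/(Nq))$. \qed

\section{Overlap convergence}\label{sec:overlap}

We prove Theorem~\ref{thm:overlap}. Near the threshold the linear terms of the cavity equation almost cancel, so the size of the overlap is decided by the quadratic terms. One of these involves three replicas, and it reduces to a power of $R_{12}$ only if the overlap concentrates under the posterior. Side information is the usual source of such concentration \citep{LM,Barbier}. Here we need it at the vanishing scale $\eps$ and for all moments. We obtain it from a differential inequality in $s$, whose solution would blow up if the overlap were too large.

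\subsection{Preliminary bounds}

The first lemma follows from the Franz--Parisi bound of \citet{EKJ}, as shown in Appendix~\ref{app:apriori}. It is the only place in the proof of Theorem~\ref{thm:overlap} where the global condition $\psi_P(r)<r^2/4$ is used.

\begin{lemma}\label{lem:apriori}
For every $\delta>0$ there is $c>0$ such that $\nu(|R_{12}|\ge\delta)\le e^{-cN}$ for all large $N$ and all $s\le2\eps^2$.
\end{lemma}

\begin{lemma}\label{lem:cav}
Let $l\ge0$ and $\rho=\max(\|R_{12}\|_{l+2},\eps)$. Uniformly in $s\le2\eps^2$,
\begin{equation}\label{cav}
sM_l+\eps M_{l+1}+\frac\kappa2M_{l+2}-\nu\big(R_{12}^lR_{13}R_{23}\big)=o(\rho^{l+2}).
\end{equation}
\end{lemma}

\begin{proof}
Call a quantity negligible if it is $o(\rho^{l+2})$. Since $N\rho^3\to\infty$, the quantity $\rho^{l-1}/N$ is negligible. By Lemma~\ref{lem:apriori}, so is $E=\nu((|R_{12}|+\eps)^{l+3})$.

Use~\eqref{K} with $d=1$, and let $f=\eta_1^{12}(R_{12}^-)^l$. By symmetry between sites,
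\[
M_{l+1}=\nu(\eta_1^{12}R_{12}^l)=\nu_1(f)+O(\rho^{l-1}/N).
\]
We have $|K_{ab}|\le C(|R_{ab}|+\eps)$. So $\partial_t^3\nu_t(f)=O(E)$, by~\eqref{der}, \eqref{gronwall} and H\"older's inequality. Put $r_{ab}=\lambda R_{ab}^-+s$, so that $K_{ab}=r_{ab}\eta_1^{ab}+O(1/N)$. Let $\E_1$ integrate the first coordinates under $\nu_0$. A product of factors $\eta_1^{ab}$ has mean zero if some label occurs only once. Therefore $\E_1\eta_1^{12}=0$ and
\[
\E_1[\eta_1^{12}\K_m]=r_{12}+O(1/N),\qquad
\tfrac12\E_1[\eta_1^{12}\K_m^2]=\frac\kappa2r_{12}^2+\sum_{c=3}^mr_{1c}r_{2c}+O(1/N).
\]
The last sum has $m-2$ terms, and $m-2$ becomes $-1$ at $m=1$. Up to negligible terms, Taylor's formula thus gives
\[
M_{l+1}=\nu_0\Big((R_{12}^-)^l\Big(s+\lambda R_{12}^-+\frac\kappa2(R_{12}^-)^2-R_{13}^-R_{23}^-\Big)\Big).
\]
It remains to replace $\nu_0$ by $\nu_1$. For all terms except $\lambda(R_{12}^-)^{l+1}$, the first derivative in $t$ is $O(E)$. For that term, the first derivative at $t=0$ is $O(\rho^{l+1}/N)$, because $\E_1\K_m=O(1/N)$, and the second derivative is $O(E)$. Finally, replacing $R^-$ by $R$ has a negligible effect. Since $\lambda=1+\eps$, we obtain~\eqref{cav}.
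\end{proof}

\begin{lemma}\label{lem:thermal}
Let $\Rb=\langle R_{12}\rangle\ge0$. For even $p\ge2$, put $D_p=N^{-1}\partial_sM_{p-1}$. Then
\[
\|R_{12}-\Rb\|_p^p\le C_p\sqrt{D_pM_p}.
\]
\end{lemma}

\begin{proof}
Fix the data. Let $\bm e$ be a unit vector along $\langle\x\rangle$, chosen arbitrarily if $\langle\x\rangle=0$. Put $\phi_a=\bm e^\top\x^a/\sqrt N$ and $\dot\phi_a=\phi_a-\langle\phi\rangle$. Then $\Rb=\langle\phi\rangle^2$ and $R_{12}=\phi_1\phi_2+R^\perp_{12}$, where $R^\perp$ is a positive semidefinite kernel. By~\eqref{der1} with $\Phi(\x)=\x$,
\[
D_p=\nu\Big((\phi_1\phi_2+R_{12}^\perp)^{p-1}(\dot\phi_1\dot\phi_2+R_{12}^\perp)\Big).
\]
Every term in the expansion of this product is a positive semidefinite kernel, so we may drop all but two of them. The same holds for $M_p$. This gives
\[
D_p\ge\E\big[\langle\phi^{p-1}\dot\phi\rangle^2\big]+\nu\big((R_{12}^\perp)^p\big),\qquad
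M_p\ge\E\big[\langle\phi^p\rangle^2\big]+\nu\big((R_{12}^\perp)^p\big).
\]
The inequality $(a^{p-1}-b^{p-1})(a-b)\ge2^{2-p}(a-b)^p$, with $b=\langle\phi\rangle$, shows that $\langle\phi^{p-1}\dot\phi\rangle\ge2^{2-p}\langle\dot\phi^p\rangle$. Now write
\[
R_{12}-\Rb=R_{12}^\perp+\dot\phi_1\phi_2+\langle\phi\rangle\dot\phi_2 .
\]
The $p$th moment of the first term is at most $\min(D_p,M_p)$. The $p$th moment of each of the others is at most $\E[\langle\dot\phi^p\rangle\langle\phi^p\rangle]\le2^{p-2}\sqrt{D_pM_p}$, by the Jensen and Cauchy--Schwarz inequalities.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:overlap}}

\paragraph{Part (i).} Let $p\ge2$ be even, and put $\rho(s)=\|R_{12}\|_p$. This is nondecreasing in $s$. Suppose that $\rho(\eps^2)/\eps\to\infty$ along a subsequence. For $s\in[\eps^2,2\eps^2]$, apply Lemma~\ref{lem:cav} with $l=p-2$. The first two terms of~\eqref{cav} are $o(\rho^p)$, so
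\[
(\gamma+o(1))\rho^p=\nu\big(R_{12}^{p-2}(R_{12}^2-R_{13}R_{23})\big)\le4\rho^{p-1}\|R_{12}-\Rb\|_p .
\]
Since $\gamma$ is bounded below, Lemma~\ref{lem:thermal} gives $D_p\ge c\rho^p$ on this interval. The function $\Lambda(s)=M_{p-1}+\eps^{p-1}$ satisfies $\eps^{p-1}\le\Lambda\le2\rho^{p-1}$. Hence
\[
\Lambda'=ND_p\ge cN\Lambda^{p/(p-1)}.
\]
So $\Lambda^{-1/(p-1)}$ decreases by at least $cN\eps^2$ over the interval. But it takes values in $(0,1/\eps]$, which contradicts $N\eps^3\to\infty$.

From now on the error in~\eqref{cav} is $o(\eps^{l+2})$ for $s\le\eps^2$. Also, for polynomials in the normalized overlaps, convergence in $L^2$ implies convergence in every $L^p$.

\paragraph{Part (ii).} Fix $\delta\in(0,1/2)$. By part~(i), $\int_0^{\eps^2}D_2\,\rmd s\le C\eps/N$. So there is $s\in[\delta\eps^2,2\delta\eps^2]$ at which $D_2\le C/(\delta N\eps)=o(\eps^2)$. At this $s$, Lemma~\ref{lem:thermal} gives $R_{12}/\eps\simeq\Rb/\eps$. Put $\varphi(r)=s+\eps r-\gamma r^2$. Then~\eqref{cav} becomes $\E[\Rb^{\,l}\varphi(\Rb)]=o(\eps^{l+2})$. Combining the cases $l=0,1,2$, we get
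\[
\E\big[\varphi(\Rb)^2\big]=o(\eps^4).
\]
The roots of $\varphi$ are $r_+\in[q,q+2\delta\eps]$ and $r_-=-s/(\gamma r_+)\le-c\delta\eps$. Since $\Rb\ge0$, it follows that $\|\Rb-r_+\|_2=o(\eps)$. Thus $\limsup\|R_{12}-q\|_2/\eps\le2\delta$. Letting $\delta$ tend to zero slowly with $N$ produces the sequence $s_N$.

\paragraph{Removing the side information.} We show that $\Rh_{12}^2\simeq1$ at $s=0$. By monotonicity in $s$ and part~(ii), $M_4(\lambda,0)\le(1+o(1))q^4$. So it suffices to prove that $M_2(\lambda,0)\ge(1-o(1))q^2$.

Let $Nf_N(\lambda,s)$ be the Kullback--Leibler divergence of $(\Y,\bm y)$ from pure noise. The I-MMSE formula \citep{GSV} gives
\[
\partial_sf_N=\tfrac12M_1,\qquad\partial_\lambda f_N=\tfrac14M_2+O(1/N).
\]
Fix $\delta\in(0,1)$. Let $\lambda'=1+(1-\delta)\eps$, and let $s'=o(\eps^2)$ be given by part~(ii) for $\lambda'$. By part~(i), changing $s$ from $0$ to $s'$ changes $f_N$ by $o(\eps^3)$, both at $\lambda$ and at $\lambda'$. Since $M_2$ is nondecreasing in $\lambda$, we have, up to errors $o(\eps^3)$,
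\[
\frac{\delta\eps}4M_2(\lambda,0)\ge f_N(\lambda,0)-f_N(\lambda',0)=f_N(\lambda,s')-f_N(\lambda',s')\ge\frac{\delta\eps}4M_2(\lambda',s').
\]
Now $M_2(\lambda',s')\sim(1-\delta)^2q^2$, and $\delta$ is arbitrary. This proves the claim.

\paragraph{Parts (iii) and (iv).} Let $s=0$. Passing to a subsequence, we may assume that $\kappa$ converges. If $\kappa\to0$, then~\eqref{cav} with $l=1$ gives
\[
\nu(\Rh_{12}\Rh_{13}\Rh_{23})=\gamma\,\nu(\Rh_{12}^2)+o(1)\to1 .
\]
The square of the triple product is $\simeq1$, so the product itself is $\simeq1$.

Suppose that $\kappa$ has a positive limit. Bounding an operator norm by a Frobenius norm,
\[
\langle R_{13}R_{23}\rangle=N^{-2}\langle\x\rangle^\top\langle\x\x^\top\rangle\langle\x\rangle\le\langle R_{12}\rangle\langle R_{12}^2\rangle^{1/2}.
\]
Together with~\eqref{cav} for $l=0$, this gives
\[
\gamma\,\nu(\Rh_{12})+\frac\kappa2=\nu(\Rh_{13}\Rh_{23})+o(1)\le\nu(\Rh_{12})+o(1).
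\]
As $1-\gamma=\kappa/2$, we get $\nu(\Rh_{12})\ge1-o(1)$, and hence $\Rh_{12}\simeq1$. This proves~(iv) and the first form of~(iii). The second form follows from the Nishimori property. \qed

\section{The top eigenvector}\label{sec:pca}

We prove Proposition~\ref{prop:pca}. Write $\Y/\sqrt N=\W/\sqrt N+\vartheta\,\bm e\bm e^\top$, where $\bm e=\x^*/\|\x^*\|$ and $\vartheta=\sqrt\lambda\|\x^*\|^2/N=1+\eps/2+o_{\P}(\eps)$. Let $a=(\bm v^\top\bm e)^2/N$. We first check, by the standard argument, that $a/\eps\to1$ in probability.

Let $\mathcal G(z)=\bm e^\top(z-\W/\sqrt N)^{-1}\bm e$, and fix a small $\delta>0$. With probability tending to one, $\|\W\|/\sqrt N<2+N^{-2/3+\delta}$ and
\[
\Big|\mathcal G(z)-\frac{z-\sqrt{z^2-4}}2\Big|\le N^{-1/2+\delta}|z-2|^{-1/4}
\]
for all $z$ with $2+N^{-2/3+\delta}\le\operatorname{Re}z\le3$ and $|\operatorname{Im}z|\le1$. The first bound is the usual edge estimate, and the second is the isotropic law of \citet[Theorem~2.3 and Remark~2.4]{KY}. Since $\alpha<1/3$, it follows that $(1-\mathcal G(2+\eps^2\zeta))/\eps\to\sqrt\zeta$ in probability, uniformly on the disc $|\zeta-1/4|\le1/8$. By Cauchy's formula the derivatives converge near $\zeta=1/4$. The top eigenvalue of $\Y/\sqrt N$ is the solution of $\vartheta\mathcal G(z)=1$ to the right of the spectrum of $\W/\sqrt N$. It corresponds to $\zeta=1/4+o_{\P}(1)$. Therefore $a=-1/(\vartheta^2\mathcal G'(z))=\eps(1+o_{\P}(1))$.

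Given $\x^*$, the law of $\Y$ is invariant under rotations that fix $\bm e$. So the direction of the component of $\bm v$ orthogonal to $\bm e$ can be generated by projecting a standard Gaussian vector $\bm g$, independent of $(a,\x^*)$. This gives
\[
\bm v=\tilde{\bm v}+\delta_1\x^*+\delta_2\bm g,\qquad\tilde{\bm v}=\sqrt a\,\x^*+\sqrt{1-a}\,\bm g,\qquad\delta_1,\delta_2=O_{\P}(N^{-1/2}).
\]
Since $a\to0$ and $j\ge3$, the averages over $i$ of $\He_{j-1}(\tilde v_i)x_i^*$ and of $\He_{j-1}(\tilde v_i)g_i$ tend to zero. By Taylor's formula, replacing $\bm v$ by $\tilde{\bm v}$ changes $V_j$ by $o_{\P}(1)$. Finally, use the addition formula
\[
\He_j(\tilde v_i)=\sum_{l=0}^j\binom jl a^{l/2}(1-a)^{(j-l)/2}\,\He_l(x_i^*)\,\He_{j-l}(g_i).
\]
Sum over $i$ and divide by $\sqrt{N\,j!}$. The term $l=0$ converges to $\normal(0,1)$. Each term with $0<l<j$ is a normalized sum of centered i.i.d.\ variables, multiplied by a factor that tends to zero. The term $l=j$ is $\sqrt{Na^j/j!}\,(\E\He_j(X)+o_{\P}(1))$. \qed

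\section{Conclusion}

For regular priors, the single threshold $\lambda=1$ splits into a sequence of scales $N^{-1/k}$, one for each moment. For $k\ge4$, everything the matrix says at that scale about priors with given lower moments is carried by one Gaussian variable, or by its absolute value. No separation $\lambda-1=N^{-\alpha}$ with $\alpha>0$ is enough to identify the prior.

We leave three questions open. For $k=3$ the natural scale is the critical window itself, where Theorem~\ref{thm:overlap} does not apply, and we have not determined the limit experiment. We have not treated priors with $\kappa=2$, for which~\eqref{defq} fails. Finally, for skewed priors we do not know a polynomial-time test that attains the constant in Theorem~\ref{thm:main}.

\appendix

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

In the scalar channel $\sqrt rX+Z$, the I-MMSE formula reads $2\psi_P'(r)=\nu_r(x^1x^2)$. Apply Lemma~\ref{lem:der} with $\Phi(x)=x$. At $r=0$ this function vanishes, its first derivative is $1$, and its second derivative is $[\kappa+2(m-2)]_{m=1}=-2\gamma$. Its third derivative is bounded. This proves~\eqref{psi}.

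Hence $g_P(r)=(r^2/4-\psi_P(r))/r^3$ extends continuously to $[0,2]$, with $g_P(0)=\gamma/6$. Since $\psi_P(r)\le r/2$, the prior is regular if and only if $g_P>0$ on $[0,2]$. If $\lambda_c(Q)=1$, then $F(1,\cdot)\le0$ by continuity in $\lambda$, so $g_Q\ge0$. The Kullback--Leibler divergence is convex, so $g_P$ is concave in $P$. Also $g_{\check P}=g_P$. This proves all the claims about mixtures and reflections. For the Rademacher prior we have $\kappa=0$ and, for $r>0$,
\[
2\psi_P'(r)=e^{-r/2}\,\E\big[\sinh(\sqrt rZ)\tanh(\sqrt rZ)\big]<e^{-r/2}\,\E\big[\sqrt rZ\sinh(\sqrt rZ)\big]=r .
\]
So this prior is regular. \qed

\section{Proof of Lemma~\ref{lem:apriori}}\label{app:apriori}

By the Nishimori property we may consider $R_{1*}$. Let
\[
-H^\circ(\x)=\sum_{i<j}\Big(\frac{W_{ij}x_ix_j}{\sqrt N}+\frac{x_ix_jx_i^*x_j^*}N-\frac{x_i^2x_j^2}{2N}\Big)
\]
be the log-likelihood for $\lambda=1$, $s=0$ and $\sigma=\infty$. Put $\widehat\psi(r,b)=\E\log\int e^{\sqrt rZx+bx-rx^2/2}\,\rmd P(x)$. For $r>0$ let $A=\{\x:R_{1*}\in[r,r+\delta')\}$, and for $r<0$ use the interval $(r-\delta',r]$. Proposition~15 of \citet{EKJ} states that, for every $\x^*$,
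\begin{equation}\label{FP}
\frac1N\E_{\W}\log\int_Ae^{-H^\circ}\rmd P^{\otimes N}\le\frac1N\sum_{i=1}^N\widehat\psi(|r|,rx_i^*)-\frac{r^2}4+\frac{\delta'^2}2+\frac CN .
\end{equation}
In their proof, $C$ depends only on a bound for the support of $P$. We have $\E\widehat\psi(|r|,rX)\le\psi_P(|r|)$. For $r>0$ this is an equality. For $r<0$ it is their Lemma~14; the difference is the Kullback--Leibler divergence between $\sqrt{|r|}X+Z$ and its negative.

By regularity and convexity, there is $c_0>0$ such that $\psi_P(r)-r^2/4\le-5c_0$ for all $r\ge\delta$ and all $P\in\mathcal F$. Take $\delta'^2=c_0$, and cover $\{|R_{1*}|\ge\delta\}$ by finitely many sets $A$ with $|r|\ge\delta$. Apply Hoeffding's inequality to the sum in~\eqref{FP}. For each $A$ of positive measure, apply Gaussian concentration to $\log\int_Ae^{-H^\circ}\rmd P^{\otimes N}$, which is $C\sqrt N$-Lipschitz in $\W$. We find that, outside an event of probability $e^{-cN}$,
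\[
\int_{\{|R_{1*}|\ge\delta\}}e^{-H^\circ}\rmd P^{\otimes N}\le e^{-3c_0N}.
\]
Outside another event of probability $e^{-cN}$, the operator norm of the off-diagonal part of $\W$ is $O(\sqrt N)$, and so are the Euclidean norms of $\bm z$ and, when $\sigma<\infty$, of $(W_{ii})_i$. The log-likelihood of the actual model then differs from $-H^\circ$ by $o(N)$, uniformly in $\x$, because $\eps$ and $s$ tend to zero.

The normalizing constant of the posterior is the likelihood ratio $L$ of $(\Y,\bm y)$ against pure noise. Under the planted law, the event $L\le e^{-c_0N}$ has probability at most $e^{-c_0N}$. Outside these three events, the posterior mass of $\{|R_{1*}|\ge\delta\}$ is at most $e^{-c_0N}$. \qed

\end{document}
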